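# An Area Law for Drift Explanations: Shapley Importance Localizes Most Leakages in Nonlinear Flow Networks with Random Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

One can search for a leakage without a hydraulic model by training a classifier to separate pressures recorded before and after it, and then reporting the most important sensors. We prove that this works for Shapley importance, the population importance of totally randomized trees. Our networks are steady-state flow networks of bounded density and pipe length in the plane. They may contain loops, nonlinear pipe laws, and a hidden common cause of the demands, subject to explicit regularity bounds. Measurements are exact, and each junction independently carries a sensor with probability at least $\rho>0$. For a uniformly random leakage position, with probability $1-\varepsilon$ the top-ranked sensors lie within a radius that does not depend on the network size. Detectability is proved rather than assumed. In the same class, the mean-difference and Kolmogorov–Smirnov baselines can have errors proportional to the diameter. The proof rests on an area law for the mutual information of pressures. For local anomalies in bounded-degree discrete graphical models, we also obtain an inequality between importance and distance with sharp exponents.

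**Keywords** Water Distribution Networks, Leakage Localization, Concept Drift, Feature Importance, Shapley Values, Area Laws.

## 1 Introduction

A water utility that suspects a leakage needs to know where to look. Usually it has few pressure sensors and no reliable model of its pipes or its customers. Localization methods derived from the hydraulic equations, such as [4, 5], presuppose such a model.

Vaquet et al. [1] proposed to do without one by using model-based drift explanations [2]. A classifier predicts whether a pressure vector was recorded before or after the leakage, and its most important feature is reported. In their experiments, tree ensembles found the closest sensor in the median. They outperformed both the difference of means and a feature-wise Kolmogorov–Smirnov (KS) test [3].

The two arguments offered in [1] leave this success unexplained. The first is a conditional independence argument. It needs observations at the anomalous nodes and a weak hidden cause, and [1] points out that feedback may invalidate it. The second derives exponential decay of the pressure change from a strong contraction assumption. In a network that conserves water, however, the pressure change need not decay at all (Section 5.1). Moreover, a sensor that hardly changes can still be important, because it helps the classifier remove noise from other sensors.

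We analyze the importance itself, at the population level, for exact and randomly placed sensors. Our results are as follows.

1. **Detection.** In large flow networks satisfying the assumptions of Sections 2 and 3, most leakages produce an amount of drift that is bounded below independently of the network size (Theorem 1).
2. **Importance and distance.** Suppose the information across each cut of a bounded-degree graph is at most proportional to the size of the cut. Then, on average over local anomalies with bounded likelihood ratio, distant sensors have small importance (Theorem 2). The exponents are sharp.
3. **Localization.** In the flow networks of Sections 2 and 3, the top-ranked sensors lie within a size-independent radius of most leakages (Theorem 3). This is the main result. Neither the nonlinearity nor the hidden cause has to be weak. The statement is false for both baselines.

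We know of no earlier guarantee of this kind for a drift explanation. The identification of tree importance with Shapley values is due to Louppe et al. [6] and Sutera et al. [7]. Chen et al. [8] approximate Shapley values locally on a graph, assuming approximate conditional independence.

The closest technique is that of El Alaoui and Montanari [9]. For discrete models with randomly revealed labels, they bound the average conditional information between a vertex and the boundary of a region by the surface-to-volume ratio. Lemma 3 adapts their argument. The area law for discrete Markov fields is also known [10]. Neither result applies to pressures. These are continuous, their variance can grow with the network, and nonlinear feedback can destroy the Markov property [11]. Most of our work goes into these obstacles and into showing that nearby sensors really are important.

Sections 2 and 3 fix the model, and Section 4 states the results. Section 5 treats the baselines and sharpness, and Section 6 discusses limitations. The theorems are proved in the appendix.

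## 2 Modeling Flow Networks

A flow network is a finite connected simple graph. Its nodes are $n$ *junctions* $V$ and a nonempty set of *reservoirs* $\mathcal R$. A *state* assigns a head $x_u$ to each node and a flow $q_e$ to each pipe, such that
$$x_w-x_u=\psi_e(q_e)\qquad\text{for each pipe } e \text{ with reference orientation } w\to u .$$
Reservoir heads are fixed. The *demand* of a junction is its net inflow. Pressure and head differ by the elevation, which plays no role below.

Fix a constant $\kappa\ge1$, which may be large.

**(A1) Geometry.** The nodes are points in the plane. Each unit square contains at most $\kappa$ nodes, each pipe joins nodes at distance at most $\kappa$, and $|\mathcal R|\le\kappa\sqrt n$. Pipes may cross.

**(A2) Pipe laws.** Each $\psi_e$ is continuously differentiable, and for all $q,q'$,
$$0<\psi_e'(q')\le\kappa\,(1+|q-q'|)\,\psi_e'(q).$$

Assumption (A2) covers $\psi_e(q)=r_e\,q\,(q_0^2+q^2)^{(\gamma-1)/2}$ for fixed $q_0>0$, $1\le\gamma\le2$, and arbitrary $r_e>0$. These are the linear, Hazen–Williams, and quadratic laws, with a laminar range near zero flow. We call $c_e=1/\psi_e'(q_e)$ the *conductance* of $e$ in a given state. By (A1), the maximal degree $\Delta$ is bounded in terms of $\kappa$.

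## 3 A Causal Model for Leakages

As in [1], a hidden cause $H$ drives the demands $D=(D_u)_{u\in V}$, and the demands determine the heads $X=(X_u)_{u\in V}$. We write $P$ for the leakage-free law, and $\mathbb E_0$ and $I_0$ for expectation and mutual information under $P$. Logarithms are natural.

**(A3) Demands.** Given $H$, the demands are independent, with densities $f_{u,H}\le\kappa$ and fourth central moments at most $\kappa$. Moreover, $I_0(D;H)\le\kappa\sqrt n$.

**(A4) Leakages.** A leakage at $v$ adds a constant $a_v\ge1/\kappa$ to $D_v$ and does not alter the law of $H$. The resulting law $P_v$ is absolutely continuous with respect to $P$. Its density $\ell_v=f_{v,H}(D_v-a_v)/f_{v,H}(D_v)$ satisfies $\mathbb E_0[\ell_v^2\mid H]\le\kappa$.

**(A5) Contrast.** The conductances satisfy
$$\frac1n\sum_{u\in V}\mathbb E_0\log\frac{\max_{e\ni u}c_e}{\min_{e\ni u}c_e}\le\kappa .$$

Gaussian demands qualify, as do gamma demands of shape at least one, if their scales, shapes, and the leakage sizes stay in fixed compact ranges. The hidden cause may move all mean demands by arbitrary amounts. Its information bound holds, for example, whenever it takes at most $e^{\kappa\sqrt n}$ values. Assumption (A5) concerns only an average of logarithms, so it permits trunk mains much wider than their neighbors. No size-independent bound on heads or flows is assumed.

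Each junction $u$ carries a sensor with probability $\rho_u\ge\rho>0$, independently of everything else. The sensor reports $X_u$ exactly, and $S$ denotes the set of sensors. Since $\rho_u=1$ is allowed, this includes any designed placement supplemented by a random one of density $\rho$.

## 4 Methodology

### 4.1 Explaining Drift by Feature Importance

Let $T$ be a fair coin. Draw the data from $P$ if $T=0$ and from $P_v$ if $T=1$. Mutual information in this experiment is written $I$. The drift visible at a set $A\subseteq V$ is
$$\nu_v(A)=I(T;X_A)\in[0,\log 2].$$
Let $S_t$ retain each sensor independently with probability $t$, coupled so that $S_t$ increases with $t$.

Information quantities are always evaluated with the sets held fixed. The symbols $\mathbb E$ and $\mathbb P$ refer to the random sets. When $v$ is neither fixed nor summed over, they also refer to an independent uniform choice of $v\in V$.

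**Definition 1.** The *importance* of a sensor $s\in S$ is its Shapley value for $\nu_v$. In Owen's integral form [12], it is
$$\mathrm{FI}_v(s)=\int_0^1m_s(t)\,dt,\qquad m_s(t)=\mathbb E\big[I(T;X_s\mid X_{S_t\setminus\{s\}})\,\big|\,v,S\big].$$

For categorical features, this is the mean decrease of entropy in an infinite ensemble of fully grown, totally randomized multiway trees trained on infinite data [6, 7]. For real features, it is the limit of that quantity as the quantization is refined. It depends only on the two distributions of sensor readings. In particular, it uses neither the topology nor the sensor coordinates.

### 4.2 Anomaly Detection

In a large network, each head fluctuates with the demands of many customers, and the drift at each single sensor can tend to zero. Jointly, the sensors still see most leakages.

**Theorem 1.** *Assume (A1)–(A4) and the sensor model of Section 3. For each $\varepsilon>0$ there are $\tau>0$ and $n_0$, depending only on $\kappa,\rho,\varepsilon$, such that for $n\ge n_0$,*
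$$\mathbb P\big(\nu_v(S)\ge\tau\big)\ \ge\ \mathbb P\big(\nu_v(S_{1/4})\ge\tau\big)\ \ge\ 1-\varepsilon .$$

*Proof.* See Appendix C. ∎

The reason is that random sensors determine the pipe flows up to a bounded average error, whatever the resistances are (Lemma 7). This suffices to form a water balance for a district.

### 4.3 Anomaly Localization

#### 4.3.1 Sensor Faults

Suppose an anomaly alters only the reading of a sensor $v$. Then $\nu_v(A)=0$ whenever $v\notin A$. For another sensor $s$, the difference $\mathrm{FI}_v(v)-\mathrm{FI}_v(s)$ is a positive combination of the numbers $\nu_v(A\cup\{v\})-\nu_v(A\cup\{s\})\ge0$, where $A\subseteq S\setminus\{v,s\}$. So the faulty sensor has maximal importance. The difficult anomalies are those that propagate.

#### 4.3.2 Anomalies in Graphical Models

In this subsection, $(V,E)$ is any finite graph of maximal degree at most $\Delta$, and $P$ is any law of real variables $X=(X_u)_{u\in V}$. Let $\partial W$ be the set of edges between $W$ and $V\setminus W$. We say that $P$ obeys an *area law* with constant $\beta$ if
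$$I_0(X_W;X_{V\setminus W})\le\beta\,|\partial W|\qquad\text{for all }W\subseteq V.$$
A Markov field with at most $e^\beta$ states per node has this property, since all dependence passes through the boundary nodes of $W$. This includes discrete Bayesian networks on their moral graphs.

A *cut metric* has the form $d(u,w)=\sum_W\alpha_W|\mathbf 1_W(u)-\mathbf 1_W(w)|$ with $\alpha_W\ge0$. Geographic distance is a cut metric for every placement of the nodes in the plane, by Crofton's formula. So is graph distance on trees and rectangular grids.

**Theorem 2.** *Let $P$ obey an area law with constant $\beta$, and let $k\ge2$. Suppose that each $P_v$ has a density $\ell_v\le B$ with respect to $P$ that depends only on $X_{N_v}$. Here $N_v$ consists of $v$ and at most $k-1$ of its neighbors. For the sensor model of Section 3 and every cut metric $d$,*
$$\sum_{v\in V}\mathbb E\max_{s\in S}\big[\mathrm{FI}_v(s)^k\,d(v,s)\big]\le\Big(2+4B\beta(\Delta+1)(4/\rho)^k\Big)\sum_{uw\in E}d(u,w).$$

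*Proof.* See Appendix A. Maxima over empty sets are zero. ∎

The locality assumption holds when one mechanism of a Bayesian network, with at most $k-1$ parents, changes by a bounded factor. A large importance is therefore evidence of proximity, measured in units of the average edge length. No contraction or growth condition is involved.

#### 4.3.3 Leakages

Theorem 2 does not settle the case of leakages. We still need an area law for heads, control of the hidden cause, and a lower bound on the largest importances. The appendix supplies all three and gives the main result.

**Theorem 3.** *Assume (A1)–(A5) and the sensor model of Section 3. Let the leakage position $v$ be uniform on $V$ and independent of $S$.*

*(a) There is $C=C(\kappa,\rho)$ such that for all $R\ge1$,*
$$\mathbb E\max_{s\in S:\ \|s-v\|>R}\mathrm{FI}_v(s)^{\Delta+2}\le C\,R^{-1/16}.$$

*(b) For every $\varepsilon>0$ and integer $J\ge1$ there is $R=R(\kappa,\rho,\varepsilon,J)$ with the following property. With probability at least $1-\varepsilon$, all of the $J$ most important sensors lie within distance $R$ of $v$. Ties may be broken arbitrarily, and if $|S|<J$ the statement refers to all sensors.*

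*Proof.* See Appendices B and D. ∎

The case $J=1$ is the localization rule of [1]. The case $J=3$ concerns the three top-ranked sensors, which [1] examines with interpolation in mind.

Some exceptional positions are unavoidable. A leakage at an unobserved junction whose only pipe leads to a reservoir changes no reading.

## 5 Case Studies

### 5.1 The Baselines Can Fail

The mean baseline selects the sensor with the largest absolute change in mean. The KS baseline selects the one with the largest Kolmogorov–Smirnov distance between its two marginal laws. We evaluate both on the population and break ties uniformly.

**Proposition 1.** *For each $\rho\in(0,1]$ there are networks satisfying (A1)–(A5) with $\kappa=3$ and $n\to\infty$ on which both baselines have expected error of order $n$. For each fixed $R$, their errors exceed $R$ with probability tending to one.*

*Proof.* Take the path $0,1,\dots,n$ with $n$ even, a reservoir at $0$, $\psi_e(q)=q$, $a_v=1$, and $\rho_u=\rho$. Let $D_u=1+Hg_u+\xi_u$, where $H$ and the $\xi_u$ are independent standard Gaussians. Set $g_u=-1$ for $u\le n/2$ and $g_u=1$ otherwise. Then $I_0(D;H)=\frac12\log(1+n)$, and the assumptions hold.

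The head loss at $s$ is $\sum_u\min(s,u)D_u$, and the leakage shifts it by $\min(s,v)$. All sensors $s\ge v$ thus tie for the mean baseline, which proves the claim for it.

The KS distance is a strictly increasing function of $\min(s,v)/\sigma_s$, where
$$\sigma_s^2=\gamma_s^2+\sum_u\min(s,u)^2,\qquad \gamma_s=\sum_{i=0}^{s-1}\min(i,n-i)\in\Big[\frac{s(s-1)}4,\frac{s^2}2\Big].$$
This ratio is at most $4/(s-1)$ for $s\ge2$. It is at least $1/\sqrt{2n}$ for $s\le\min(v,\sqrt n)$, and with probability tending to one there is a sensor in that range. The selected sensor then satisfies $s\le7\sqrt n$, while $v$ is uniform on $\{1,\dots,n\}$. ∎

### 5.2 Sharpness for Graphical Models

**Proposition 2.** *Fix $k\ge2$. Theorem 2 fails, for every constant independent of the graph size, if the exponent of $\mathrm{FI}$ is lowered or that of $d(v,s)$ is raised. The order $\rho^{-k}$ of its constant is also optimal. These statements hold already for binary Markov fields with $\Delta\le3k$ and $B=2$.*

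*Proof.* Let $\rho_u=\rho\le1/2$, let $r\ge\rho^{-k}$ be an integer, and draw a fair bit $\sigma$. At position $0$ of a line, place a path $V_0$ of $\lceil1/\rho\rceil$ copies of $\sigma$. At each position $i=1,\dots,r$, place a clique $V_i$ of $k$ bits. Given $\sigma$, these blocks are independent and uniform subject to having parity $\sigma$.

Join consecutive blocks completely, and join one end of $V_0$ to all of $V_1$. This is a Markov field with total edge length at most $k^2r$. Every anomaly has density $2\cdot\mathbf 1[\sigma=1]$, computed from its own block or from its own copy of $\sigma$.

Now $\nu_v(A)$ equals a constant $c_0>0$ if $A$ meets $V_0$ or contains a block, and is zero otherwise. With probability at least $1/8$, the set $V_0$ contains exactly one sensor $s$ and $S$ contains $N\le2r\rho^k$ blocks. On this event, for every $v$,
$$\mathrm{FI}_v(s)=c_0\int_0^1(1-t^k)^N\,dt\ge\frac{c_0}2\,(4r\rho^k)^{-1/k}.$$
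At least $r$ nodes have distance at least $r/2$ from $s$. The left side in Theorem 2 is therefore at least $c_k\,\rho^{-k}r$ for some $c_k>0$. With either exponent changed as stated, it grows faster than $r$ as $r\to\infty$. ∎

## 6 Discussion

Drift explanations can be local even when the effect of a leakage is not. A district shares only a boundary's worth of information with the rest of the network, up to a logarithm. Revealing sensors in random order, as randomized trees do, uses up this information, so little of it remains for a typical leakage position. This justifies the strategy of [1] in a nonlinear model and separates it from both baselines.

The results have limits. They concern Definition 1, and they do not cover finite samples, greedy binary splits, or permutation importance. Measurements are exact, the leakage is an additive demand, and the hidden cause has the same law in both windows. The radius produced by the proof is far too large for engineering use, and we do not claim that the exponent $1/16$ is optimal. Measurement noise and a realistic dependence of the radius on $\rho$ remain open.

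## References

[1] V. Vaquet, F. Hinder, J. Vaquet, K. Lammers, L. Quakernack, B. Hammer. Localizing anomalies in critical infrastructure using model-based drift explanations. arXiv:2310.15830.

[2] F. Hinder, V. Vaquet, J. Brinkrolf, B. Hammer. Model-based explanations of concept drift. *Neurocomputing*, 2023.

[3] V. Vaquet, F. Hinder, B. Hammer. Investigating the suitability of concept drift detection for detecting leakages in water distribution networks. arXiv:2401.01733.

[4] L. Lindström, S. Gracy, S. Magnússon, H. Sandberg. Leakage localization in water distribution networks: a model-based approach. arXiv:2204.00050.

[5] T. Mu et al. Water-network decisions share one hydraulic gradient, and it can now be computed exactly. arXiv:2609.06323.

[6] G. Louppe, L. Wehenkel, A. Sutera, P. Geurts. Understanding variable importances in forests of randomized trees. *NeurIPS*, 2013.

[7] A. Sutera, G. Louppe, V. A. Huynh-Thu, L. Wehenkel, P. Geurts. From global to local MDI variable importances for random forests and when they are Shapley values. *NeurIPS*, 2021.

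[8] J. Chen, L. Song, M. J. Wainwright, M. I. Jordan. L-Shapley and C-Shapley: efficient model interpretation for structured data. arXiv:1808.02610.

[9] A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

[10] M. M. Wolf, F. Verstraete, M. B. Hastings, J. I. Cirac. Area laws in quantum systems: mutual information and correlations. *Phys. Rev. Lett.* 100, 2008.

[11] P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

[12] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[13] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, Springer, 1993.

[14] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47, 1952.

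## Appendix A. Importance and Information Across Cuts

The three lemmas below apply to both settings. For flow networks, $N_v$ consists of $v$ and its neighboring junctions, and $k=\Delta+1$. Then $D_v$ is a function of $X_{N_v}$.

**Lemma 1.** *For fixed $v$, $S$, $W\subseteq V$, and $p\ge2$,*
$$\max_{s\in S\setminus W}\mathrm{FI}_v(s)^p\le4^p\int_0^1t^{p-1}\,\mathbb E\big[I(T;X_{V\setminus W}\mid X_{S_t})\,\big|\,S\big]\,dt .$$

*Proof.* Let $s\in S\setminus W$ and $f=\mathrm{FI}_v(s)$. Restricting to the event $s\notin S_t$ shows that the conditional expectation is at least $(1-t)m_s(t)$. Since $0\le m_s\le1$, the integral of $m_s$ over $[f/4,1-f/4]$ is at least $f/2$. On this interval, $t^{p-1}(1-t)\ge\frac12(f/4)^{p-1}$. ∎

**Lemma 2.** *Let $Y,Y',Y''$ be functions of the data, which may include $H$. Let $B\ge1$, let $\lambda\in[0,B]$ be a function of $(Y,Y')$, and put $\delta=\mathbb E_0|\ell_v-\lambda|$. Then*
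$$I(T;Y''\mid Y')\le2B\,I_0(Y;Y''\mid Y')+5\sqrt\delta .$$

*Proof.* Let $Q$ be the joint law of $T$ and the data. Obtain $Q'$ by replacing $\ell_v$ with $\lambda$ and normalizing the joint measure. The total variation distance $\epsilon$ between $Q$ and $Q'$ is at most $\delta/2$.

Under $Q'$, the variable $T$ is independent of $Y''$ given $(Y,Y')$. The data have density $(1+\lambda)/(1+\mathbb E_0\lambda)\le2B$ with respect to $P$. This density depends only on $(Y,Y')$, so the conditional law of $Y''$ given $(Y,Y')$ is unchanged. The variational formula for conditional information gives
$$I_{Q'}(T;Y''\mid Y')\le I_{Q'}(Y;Y''\mid Y')\le\mathbb E_{Q'}\mathrm{KL}\big(P_{Y''|Y,Y'}\,\|\,P_{Y''|Y'}\big)\le2B\,I_0(Y;Y''\mid Y').$$

Couple $Q$ and $Q'$ so that they disagree on an event $F$ of probability $\epsilon$. Writing $\mathrm{Ent}$ for Shannon entropy,
$$\mathrm{Ent}_Q(T\mid Y')\le \mathrm{Ent}(\mathbf 1_F)+\epsilon\log2+(1-\epsilon)\,\mathrm{Ent}(T\mid Y',F^c)\le3\sqrt\epsilon+\mathrm{Ent}_{Q'}(T\mid Y').$$
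The same bound holds with $Q,Q'$ exchanged and with $(Y',Y'')$ in place of $Y'$. Passing from $Q'$ to $Q$ therefore costs at most $6\sqrt\epsilon\le5\sqrt\delta$. ∎

**Lemma 3** (after [9])**.** *Let $W\subseteq V$, and let $Y$ determine $X_{V\setminus W}$, with $I_0(X_W;Y)<\infty$. Then $\varphi(A)=I_0(X_W;Y\mid X_A)$ is nonincreasing in $A$. Moreover, $\Phi(t)=\mathbb E\varphi(S_t)$ satisfies*
$$t^{k-1}\sum_{v:\,N_v\subseteq W}\mathbb E\,I_0(X_{N_v};Y\mid X_{S_t})\le-(\Delta+1)\rho^{-k}\,\Phi'(t).$$

*Proof.* By the chain rule, $\varphi(A)-\varphi(A\cup\{u\})$ equals $I_0(X_u;Y\mid X_A)$ for $u\in W$, and $I_0(X_W;X_u\mid X_A)$ for $u\notin W$. This proves monotonicity. Differentiating the polynomial $\Phi$ gives
$$-\Phi'(t)\ge\rho\sum_{u\in W}\iota_u(t),\qquad \iota_u(t)=\mathbb E\,I_0(X_u;Y\mid X_{S_t\setminus\{u\}}).$$

Enumerate $N_v$ as $u_1,u_2,\dots$ and expand
$$I_0(X_{N_v};Y\mid X_{S_t})=\sum_iI_0\big(X_{u_i};Y\mid X_{S_t\cup\{u_1,\dots,u_{i-1}\}}\big).$$
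The conditioning set in the $i$-th term is distributed as $S_t$ conditioned on an event of probability at least $(t\rho)^{k-1}$. The term vanishes if this set contains $u_i$. Its expectation is thus at most $(t\rho)^{1-k}\iota_{u_i}(t)$. Finally, each node belongs to at most $\Delta+1$ sets $N_v$. ∎

**Proof of Theorem 2.** Fix $W$. At most $|\partial W|$ nodes $v\in W$ have $N_v\not\subseteq W$, and for these we use $\mathrm{FI}\le1$. For the others, apply Lemma 1 with $p=k$, Lemma 2 with $\lambda=\ell_v$, and Lemma 3 with $Y=X_{V\setminus W}$. Since $\int_0^1-\Phi'\le\Phi(0)\le\beta|\partial W|$, we obtain
$$\sum_{v\in W}\mathbb E\max_{s\in S\setminus W}\mathrm{FI}_v(s)^k\le\big(1+2B\beta(\Delta+1)(4/\rho)^k\big)\,|\partial W|.$$
Add the same inequality for $V\setminus W$, multiply by $\alpha_W$, and sum over $W$. The theorem follows because a maximum of sums is at most the sum of the maxima, and $\sum_W\alpha_W|\partial W|=\sum_{uw\in E}d(u,w)$. ∎

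## Appendix B. An Area Law for Flow Networks

From now on, $C$ denotes constants depending only on $\kappa$ and $\rho$. The set $\partial W$ consists of the pipes between $W$ and $V\setminus W$. The random set $A_\theta$ contains each junction independently with probability $\theta$.

**In this appendix we condition on a value of $H$**, so the demands are independent. Write $\bar D_u$ for their means, $\xi_u=D_u-\bar D_u$, and $h$ for differential entropy. By (A3), $h(D_u)\ge-\log\kappa$.

By (A2), $\psi_e'(q)\ge\psi'_e(0)/(\kappa(1+|q|))$, so $\psi_e$ is a diffeomorphism of $\mathbb R$. Consequently, prescribing demands on $U\subseteq V$ and heads elsewhere determines a unique state. Indeed, its heads minimize the strictly convex, superlinear function
$$x_U\mapsto\sum_{e=(w,u)}\int_0^{x_w-x_u}\psi_e^{-1}+\sum_{u\in U}D_ux_u .$$
Let $L$ be the Laplacian with weights $c_e$, restricted to $V$. It is positive definite. With the other heads fixed, $x_U\mapsto D_U$ is a diffeomorphism with Jacobian $-L_{UU}$.

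**Lemma 4.** *Let two states have the same heads on $A\subseteq V$, and let their demands differ by $\eta_u$ at each $u\in V\setminus A$. Their flow difference is a sum, without cancellation, of positively weighted directed simple paths with the following properties.*

1. *No path has an interior node in $A\cup\mathcal R$, and no path has both ends there.*
2. *For $u\in V\setminus A$, the paths with an end at $u$ have total weight $|\eta_u|$. They either all start at $u$ or all finish at $u$.*

*In particular, the total weight is at most $\sum_{u\in V\setminus A}|\eta_u|$.*

*Proof.* Since $\psi_e$ is strictly increasing, the difference of the two head vectors strictly decreases along the flow difference. That flow is therefore acyclic and decomposes into paths from its net sources to its net sinks. Cut these paths at the nodes of $A\cup\mathcal R$. The head difference vanishes at all such nodes, so no path contains two of them. ∎

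Comparison with the zero-demand state shows that flows grow at most linearly in $\|D\|_1$. By (A2), heads grow at most quadratically and $|\log c_e|$ at most logarithmically, with constants depending on the network. Hence $h(X)=h(D)-\mathbb E_0\log\det L$ is finite and $X$ is integrable. By subadditivity, every $h(X_A)$ is finite.

**Lemma 5.** *For $U\subseteq V$, let $\Gamma$ be the set of junctions outside $U$ that are adjacent to $U$. Then*
$$\mu(U):=I_0(D_U;X_{V\setminus U})\le C\,|\Gamma|\log(2+|U|).$$

*Proof.* We may assume $\emptyset\ne U\ne V$. For $\eta\in\mathbb R^U$, let $F_\eta$ map the heads on $V\setminus U$ to the demands on $V\setminus U$ in the state whose demands on $U$ are $\eta$. This map is a diffeomorphism. Its Jacobian is minus the Schur complement of $L_{UU}$ in $L$.

Compare the true state with the state that has the same heads outside $U$ and demands $\bar D_U$ on $U$. Mark the quantities of the second state by a tilde, and call the two Schur complements $\Lambda$ and $\tilde\Lambda$. Then
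$$D_{V\setminus U}=F_{D_U}(X_{V\setminus U}),\qquad\tilde D=F_{\bar D_U}(X_{V\setminus U}).$$
The second map is a fixed bijection, and $D_{V\setminus U}$ is independent of $D_U$. A change of variables gives
$$\mu(U)=h(\tilde D)-h(\tilde D\mid D_U)=h(\tilde D)-h(D_{V\setminus U})+\mathbb E_0\log\frac{\det\Lambda}{\det\tilde\Lambda}.\tag{1}$$

Put $\Xi=\sum_{u\in U}|\xi_u|$, so that $\mathbb E_0\Xi\le C|U|$. We have $\tilde D_z=D_z$ for $z\notin\Gamma$, and Lemma 4 gives $|\tilde D_z-D_z|\le\Xi$ for $z\in\Gamma$. Subadditivity and the bound $h(\tilde D_z)\le\log(2e\,\mathbb E_0|\tilde D_z-\bar D_z|)$ yield
$$h(\tilde D)-h(D_{V\setminus U})\le C|\Gamma|\log(2+|U|).$$

Lemma 4 also gives $|q_e-\tilde q_e|\le\Xi$. By (A2), $L\preceq\kappa(1+\Xi)\tilde L$, and hence $\Lambda\preceq\kappa(1+\Xi)\tilde\Lambda$. Pipes that do not touch $U$ carry the same flow in both states, so $\Lambda-\tilde\Lambda$ is supported on $\Gamma\times\Gamma$. At most $|\Gamma|$ eigenvalues of $\tilde\Lambda^{-1}\Lambda$ therefore differ from one. The last term of (1) is thus at most $|\Gamma|\,\mathbb E_0\log(\kappa(1+\Xi))$, and Jensen's inequality finishes the proof. ∎

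**Lemma 6** (area law)**.** *There are numbers $b_z\ge0$, $z\in V$, with*
$$\sum_{z\in V}b_z\le Cn+\sum_{u\in V}\mathbb E_0\log\frac{\max_{e\ni u}c_e}{\min_{e\ni u}c_e},$$
*such that the following holds. For $W\subseteq V$, let $Z$ be the set of nodes of $W$ with a neighbor in $V\setminus W$. Then*
$$\int_0^1\mathbb E\,I_0(X_W;X_{V\setminus W}\mid X_{S_t})\,dt\le C\sum_{z\in Z}\big(b_z+\log(2+|W|)\big).$$

*Proof.* For any $U\subseteq V$, a change of variables gives
$$h(X_U\mid X_{V\setminus U})=\sum_{u\in U}h(D_u)-\mathbb E_0\log\det L_{UU}-\mu(U).\tag{2}$$
Define
$$b_z=\int_0^1\mathbb E\,I_0\big(X_z;X_{V\setminus\{z\}}\mid X_{A_\theta\setminus\{z\}}\big)\,d\theta .$$
Order the junctions by independent uniform labels and apply the chain rule for $h(X)$. Together with (2), this gives
$$\sum_zb_z=h(X)-\sum_zh(X_z\mid X_{V\setminus\{z\}})=\mathbb E_0\log\frac{\prod_zL_{zz}}{\det L}+\sum_z\mu(\{z\}).$$
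Choose a spanning forest rooted at the reservoirs, and assign to each junction the pipe to its parent. The matrix-tree theorem shows that $\det L\ge\prod_z\min_{e\ni z}c_e$. Also $L_{zz}\le\Delta\max_{e\ni z}c_e$, and $\mu(\{z\})\le C$ by Lemma 5. This proves the bound on $\sum_z b_z$.

Now fix $A\subseteq V$, and put $U=W\setminus Z$ and $Z'=Z\setminus A$. With $\varphi(A)=I_0(X_W;X_{V\setminus W}\mid X_A)$, the chain rule gives
$$\varphi(A)=I_0(X_{Z'};X_{V\setminus W}\mid X_A)+\varphi(A\cup Z).\tag{3}$$
Given $X_Z$, the vectors $X_U$ and $D_U$ determine each other. By the monotonicity in Lemma 3,
$$\varphi(A\cup Z)\le\varphi(Z)=I_0(D_U;X_{V\setminus W}\mid X_Z)\le\mu(U).$$

The first term of (3) is at most $\sum_{z\in Z'}h(X_z\mid X_A)-h(X_{Z'}\mid X_{V\setminus Z'})$. Apply (2) to $Z'$ and to each of its singletons. Hadamard's inequality and $\mu(\{z\})\ge0$ give
$$h(X_{Z'}\mid X_{V\setminus Z'})\ge\sum_{z\in Z'}h(X_z\mid X_{V\setminus\{z\}})-\mu(Z').$$
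Lemma 5 bounds $\mu(U)+\mu(Z')$ by $C|Z|\log(2+|W|)$. Hence
$$\varphi(A)\le\sum_{z\in Z}I_0\big(X_z;X_{V\setminus\{z\}}\mid X_{A\setminus\{z\}}\big)+C|Z|\log(2+|W|).$$
Finally, $\mathbb E\varphi(S_t)\le\mathbb E\varphi(A_{\rho t})$ by monotonicity. Integrate over $t$. ∎

## Appendix C. Detection and the Hidden Cause

For an integer $r\ge2$, cut the plane into squares of side $r$ by a grid with an independent uniform shift. The *cells* are the nonempty intersections of these squares with $V$, and $W_v$ is the cell containing $v$. By (A1), a cell has at most $\kappa r^2$ nodes, and each pipe is cut with probability at most $2\kappa/r$. From now on, $\mathbb E$ and $\mathbb P$ include the shift.

Lemmas 7 and 8 are conditional on $H$, with constants independent of its value. Their estimators use the hydraulic model, but serve only to bound $\nu_v$ from below.

**Lemma 7.** *Let $A=A_\theta$ with $0<\theta\le1$. Let $\hat q$ be the flow in the state with heads $X_A$ on $A$ and demands $\bar D$ on $V\setminus A$. Put $j=q-\hat q$. Then for $M\ge1$,*
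$$\mathbb E\,\mathbb E_0\sum_e|j_e|\le\frac3\theta\sum_u\mathbb E_0|\xi_u|,\qquad\mathbb E\,\mathbb E_0\sum_e(|j_e|-M)_+\le C\theta^{-2}nM^{-1/5}.$$

*Proof.* We use backwards analysis [13]. Let $\gamma_u(A)=\sum_{e\ni u}|j_e|$. By Lemma 4,
$$\sum_{u\in A}\gamma_u(A)\le\sum_{u\in V}|\xi_u|.\tag{4}$$
We claim that
$$\gamma_u(A)\le2\gamma_u(A\cup\{u\})+|\xi_u|.\tag{5}$$
Only $u\notin A$ needs proof. Orient all pipes at $u$ towards $u$, and let $j'$ be the error for $A\cup\{u\}$. The two reconstructed states have equal heads on $A$ and equal demands outside $A\cup\{u\}$. By Lemma 4, all paths of their difference start at $u$, or all finish there. So either $j_e\le j'_e$ for all $e\ni u$, or the reverse inequality holds for all of them.

In the first case, since $\sum_{e\ni u}j_e=\xi_u$,
$$\gamma_u(A)=2\sum_{e\ni u}(j_e)_+-\xi_u\le2\sum_{e\ni u}(j'_e)_++|\xi_u|.$$
The second case uses negative parts. This proves (5).

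For any functions $g_u$ of the set $A$,
$$\theta\sum_{u\in V}\mathbb E\,g_u(A\cup\{u\})=\mathbb E\sum_{u\in A}g_u(A).\tag{6}$$
Combining (4)–(6) with $\sum_e|j_e|\le\sum_u\gamma_u(A)$ proves the first bound.

For the second, let $G_u$ be the sum of $|\xi_w|$ over the junctions within graph distance $M^{1/5}$ of $u$. By (A1) and (A3), $\mathbb E_0G_u^2\le CM^{4/5}$. Decompose $j$ as in Lemma 4. The paths of length at most $M^{1/5}$ with an end at a given $u\in A$ have total weight at most $G_u$. All longer paths together have weight at most $M^{-1/5}\sum_e|j_e|$. Thus
$$\sum_{u\in A}(\gamma_u(A)-G_u)_+\le M^{-1/5}\sum_e|j_e|.$$
By (5) and $|\xi_u|\le G_u$,
$$(\gamma_u(A)-M)_+\le2\big(\gamma_u(A\cup\{u\})-G_u\big)_++9G_u^2/M .$$
Sum over $u$, take expectations, and use (6) and the first bound. The claim follows because $\sum_e(|j_e|-M)_+\le\sum_u(\gamma_u(A)-M)_+$. ∎

**Lemma 8.** *Conditionally on $H$, for each $\varepsilon>0$ there are $\tau_0>0$ and $n_0$, depending only on $\kappa,\rho,\varepsilon$, such that $\mathbb P(\nu_v(S_{1/8})<\tau_0)\le\varepsilon$ for $n\ge n_0$.*

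*Proof.* Let $\theta=\rho/16$, and let $A,A'$ be independent copies of $A_\theta$. Their union is stochastically contained in $S_{1/8}$, so it suffices to bound $\nu_v(A\cup A')$. Take an integer $K\ge2$, and set $M=K^{15}$ and $r=K^{32}$.

Discard the cells adjacent to a reservoir. They contain at most $Cr^2\sqrt n$ nodes. In each remaining cell $W$, orient the boundary pipes inwards. The total demand of the cell is then $\Sigma_W=\sum_{u\in W}D_u=\sum_{e\in\partial W}q_e$.

With $\hat q$ and $j$ built from $A$, form the Horvitz–Thompson estimator [14]
$$\Theta_W=\sum_{e\in\partial W}\big(\hat q_e+\theta^{-2}\,\mathbf 1[e\subseteq A']\,j_e\big).$$
It is a function of $X_{A\cup A'}$, since the heads at both ends of a pipe determine its flow. Its error is
$$\Sigma_W-\Theta_W=\sum_{e\in\partial W}\zeta_ej_e,\qquad \zeta_e=1-\theta^{-2}\mathbf 1[e\subseteq A'].$$
The $\zeta_e$ are bounded and centered. They are independent of $j$ and of the grid, and those of disjoint pipes are independent.

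Split each $j_e$ into its projection onto $[-M,M]$ and a remainder. This splits the error as $Y_W+Y'_W$. The grid is independent of $j$, so orthogonality and Lemma 7 give
$$\mathbb E\sum_W\mathbb E_0Y_W^2\le\frac{CM^2n}r,\qquad\mathbb E\sum_W\mathbb E_0|Y'_W|\le\frac{CnM^{-1/5}}r .$$

Let $\tilde\Theta_W$ be the projection of $\Theta_W$ onto the interval of radius $Kr$ around $\mathbb E_0\Sigma_W$. The projections of $\Sigma_W$ and $\Theta_W$ differ by at most $|Y_W|+\min(|Y'_W|,2Kr)$. Hence
$$(\Sigma_W-\tilde\Theta_W)^2\le2\big(|\Sigma_W-\mathbb E_0\Sigma_W|-Kr\big)_+^2+4Y_W^2+8Kr\,|Y'_W| .$$
By the fourth-moment bound, the first term has expectation at most $C|W|^2/(Kr)^2\le C|W|/K^2$. Therefore
$$\mathbb E\sum_W\mathbb E_0(\Sigma_W-\tilde\Theta_W)^2\le Cn\big(K^{-2}+M^2/r+KM^{-1/5}\big)\le CnK^{-2}.\tag{7}$$

A leakage at $v\in W$ changes the mean of $\tilde\Theta_W$ by
$$a_v-\mathbb E_0\big[(\Sigma_W-\tilde\Theta_W)(\ell_v-1)\big].$$
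The functions $\ell_v-1$ are orthogonal, with squared norms at most $\kappa$. By Bessel's inequality, the change is at least $1/(2\kappa)$ for all but $4\kappa^3\,\mathbb E_0(\Sigma_W-\tilde\Theta_W)^2$ nodes $v\in W$.

For a node with such a change, the two laws of $X_{A\cup A'}$ have total variation distance at least $1/(4\kappa Kr)$. Pinsker's inequality then gives $\nu_v(A\cup A')\ge\tau_0:=\frac12(4\kappa Kr)^{-2}$. By (7), the exceptional probability is at most $CK^{-2}+Cr^2/\sqrt n$. Choose $K$, and then $n_0$. ∎

We now stop conditioning on $H$. The next lemma shows that revealing the hidden cause adds almost nothing for a typical leakage.

**Lemma 9.** $\displaystyle\int_0^1t^k\,\mathbb E\,I(T;H\mid X_{S_t})\,dt\le Cn^{-1/16}$.

*Proof.* Color the junctions with at most $k^2$ colors so that nodes of equal color have disjoint sets $N_v$. Let $O_v$ consist of the nodes $u\ne v$ of the color of $v$ with $N_u\subseteq S_t$. Then $D_{O_v}$ is a function of $X_{S_t}$. Put $\chi_v=I_0(D_v;H\mid D_{O_v})$.

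By conditional independence, $I_0(D_v;H\mid D_O)$ is nonincreasing in the set $O\not\ni v$. The chain rule therefore gives, for every $O\subseteq V$,
$$\sum_{v\in O}I_0(D_v;H\mid D_{O\setminus\{v\}})\le I_0(D;H).$$
Apply this, color by color, to the nodes with $N_v\subseteq S_t$. That event is independent of $O_v$ and has probability at least $(t\rho)^k$. By (A3), averaging over $v$ gives
$$\mathbb E\chi_v\le Ct^{-k}n^{-1/2}.\tag{8}$$

Let $f=f_{v,H}$, and let $g$ be the conditional density of $D_v$ given $D_{O_v}$ under $P$. Pinsker's inequality gives $\mathbb E_0\|f-g\|_1\le\sqrt{2\chi_v}$. Write $f^a,g^a$ for the shifts of these densities by $a_v$. For $B\ge1$, put $\lambda=\min(g^a/g,B)$, with value $B$ where $g=0$. Since $\lambda g=\min(g^a,Bg)$,
$$\int\big|\min(f^a,Bf)-\lambda f\big|\le\|f^a-g^a\|_1+2B\|f-g\|_1\le3B\|f-g\|_1 .$$
Also $\mathbb E_0(\ell_v-B)_+\le\kappa/B$ by (A4). Hence
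$$\mathbb E_0|\ell_v-\lambda(D_v)|\le\kappa/B+3B\sqrt{2\chi_v}.$$

The variable $\lambda(D_v)$ is a function of $(X_{N_v},X_{S_t})$, so Lemma 2 yields
$$I(T;H\mid X_{S_t})\le2B\,I_0(X_{N_v};H\mid X_{S_t})+CB^{-1/2}+CB^{1/2}\chi_v^{1/4}.$$
For the first term, use Lemma 3 with $W=V$ and $Y=H$, where $\Phi(0)=I_0(D;H)\le\kappa\sqrt n$. For the last term, use (8) and Jensen's inequality. The integral in the statement is then at most
$$C\big(Bn^{-1/2}+B^{-1/2}+B^{1/2}n^{-1/8}\big).$$
Take $B=n^{1/8}$. ∎

**Proof of Theorem 1.** Since $T$ and $H$ are independent, $I(T;X_A\mid H)$ is the average over $H$ of the conditional drift in Lemma 8. It also equals $\nu_v(A)+I(T;H\mid X_A)$.

Apply Lemma 8 with $\varepsilon/4$. By Markov's inequality, $I(T;X_{S_{1/8}}\mid H)\ge\tau_0/2$ with probability at least $1-\varepsilon/2$. By Lemma 9, some $t\in[1/8,1/4]$ has $\mathbb E\,I(T;H\mid X_{S_t})\le Cn^{-1/16}$. For large $n$, it follows that $I(T;H\mid X_{S_t})\le\tau_0/4$ with probability at least $1-\varepsilon/2$. On both events,
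$$\nu_v(S_{1/4})\ge\nu_v(S_t)\ge I(T;X_{S_{1/8}}\mid H)-I(T;H\mid X_{S_t})\ge\tau_0/4 .$$
Take $\tau=\tau_0/4$. ∎

## Appendix D. Proof of Theorem 3

**Step 1: Distant sensors have small importance.** Use cells of side $r$ and put $B=\sqrt r$. By the chain rule,
$$I(T;X_{V\setminus W_v}\mid X_{S_t})\le I(T;H\mid X_{S_t})+I(T;X_{V\setminus W_v}\mid X_{S_t},H).$$
Lemma 9 controls the first term. For the second, condition on $H$. The event $N_v\not\subseteq W_v$ has probability at most $C/r$, and on it we bound the term by one. Otherwise, Lemma 2 with $\lambda=\min(\ell_v,B)$ bounds it by
$$2B\,I_0(X_{N_v};X_{V\setminus W_v}\mid X_{S_t})+5\sqrt{\kappa/B}.$$

In each cell $W$, apply Lemma 3 with $Y=X_{V\setminus W}$, multiply by $t$, and integrate. Since $\int_0^1-t\,\Phi'(t)\,dt\le\int_0^1\Phi(t)\,dt$, Lemma 6 applies. Each junction is a boundary node of its cell with probability at most $C/r$. Averaging over $H$ and using (A5), we obtain
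$$\int_0^1t^k\,\mathbb E\,I(T;X_{V\setminus W_v}\mid X_{S_t})\,dt\le C\Big(n^{-1/16}+\frac{B\log r}r+B^{-1/2}\Big)\le C\big(n^{-1/16}+r^{-1/4}\big).$$

Part (a) is trivial for $R<4$. It is also trivial if $R$ exceeds the diameter, which is at most $Cn$. Otherwise take $r=\lfloor R/2\rfloor$. Every sensor at distance more than $R$ from $v$ then lies outside $W_v$. Lemma 1 with $p=k+1=\Delta+2$ proves (a).

**Step 2: The exterior of a cell sees little drift.** We have $\nu_v(V\setminus W_v)\le I(T;X_{V\setminus W_v}\mid H)$. Condition on $H$, and apply Lemma 2 with $Y=D_v$, constant $Y'$, and $\lambda=\min(\ell_v,B)$. This gives the bound $2B\,I_0(D_v;X_{V\setminus W_v})+5\sqrt{\kappa/B}$. Independence of the demands and Lemma 5 give
$$\sum_{v\in W}I_0(D_v;X_{V\setminus W})\le\mu(W)\le C\,|\partial W|\log r .$$
With $B=\sqrt r$, we conclude that
$$\mathbb E\,\nu_v(V\setminus W_v)\le Cr^{-1/4}.\tag{9}$$

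**Step 3: At least $J$ sensors have substantial importance.** Take $\tau$ and $n_0$ from Theorem 1 with error probability $(3/4)^J\varepsilon/6$. Networks with $n<n_0$ have diameter at most $Cn_0$, so we may assume $n\ge n_0$.

By Markov's inequality, with probability at least $1-\varepsilon/3$ the pair $(v,S)$ satisfies
$$\mathbb P\big(\nu_v(S_{1/4})<\tau\,\big|\,v,S\big)\le\tfrac12(3/4)^J .\tag{10}$$
By (9), we can choose $r$, depending only on $\kappa,\rho,\varepsilon,J$, so that with probability at least $1-\varepsilon/3$,
$$\nu_v(V\setminus W_v)\le\tau/4.\tag{11}$$

Fix $v$, $S$, and the grid so that (10) and (11) hold. In the rest of this step, expectations are over the thinning only. Let $U_0$ consist of the $J-1$ top-ranked sensors, or of all sensors if there are fewer. The set $S_{1/4}\setminus U_0$ is distributed as $S_{1/4}$ conditioned on an event of probability at least $(3/4)^J$. By (10) and monotonicity,
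$$\mathbb E\,\nu_v(S_t\setminus U_0)\ge\tau/2\qquad\text{for }t\ge1/4 .$$

Enumerate $(S\cap W_v)\setminus U_0$ as $s_1,\dots,s_p$, where $p\le\bar n:=\kappa r^2$. Put $U_i=U_0\cup\{s_1,\dots,s_i\}$. Since $S_t\setminus U_p\subseteq V\setminus W_v$, inequality (11) gives $\nu_v(S_t\setminus U_p)\le\tau/4$.

For $t\le1/2$, the set $S_t$ avoids $U_{i-1}$ with probability at least $2^{-J-\bar n}$. Consequently,
$$\mathbb E\big[\nu_v(S_t\setminus U_{i-1})-\nu_v(S_t\setminus U_i)\big]\le\mathbb E\,I(T;X_{s_i}\mid X_{S_t\setminus U_i})\le2^{J+\bar n}\,m_{s_i}(t).$$
Sum over $i$ and integrate over $t\in[1/4,1/2]$. This yields $\sum_i\mathrm{FI}_v(s_i)\ge2^{-J-\bar n}\tau/16$. So some sensor outside $U_0$ has importance at least
$$f_0=\frac{2^{-J-\bar n}\,\tau}{16\,\bar n}.$$
Hence there are at least $J$ sensors, and each of the $J$ top-ranked ones has importance at least $f_0$.

**Step 4: Conclusion.** By (a) and Markov's inequality, the probability that some sensor at distance more than $R$ from $v$ has importance at least $f_0$ is at most $Cf_0^{-\Delta-2}R^{-1/16}$. Choose $R\ge Cn_0$ so that this is at most $\varepsilon/3$. This choice depends only on $\kappa,\rho,\varepsilon,J$. Outside three events of total probability at most $\varepsilon$, all $J$ top-ranked sensors lie within distance $R$ of $v$. This proves (b). ∎
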